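\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsthm, amsmath, amssymb, mathtools}
\usepackage[hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newtheorem*{thmallagain}{Theorem~\ref{thm:all}}
\newtheorem*{thmminagain}{Theorem~\ref{thm:min}}

\newcommand{\Pclass}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\size}[1]{\|#1\|}

\newcommand{\enumproblem}[3]{%
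\begin{center}\begin{tabular}{rl}
\multicolumn{2}{l}{\textsc{#1}}\\
\textbf{Input:} & #2\\
\textbf{Output:} & #3
\end{tabular}\end{center}}

\newcommand{\stateall}{%
Let $\Gamma$ be a finite constraint language over a finite domain.
\begin{enumerate}
\item If $\Gamma$ has a Mal'tsev polymorphism, then the signatures of a $\Gamma$-instance $I$ can be enumerated in incremental-polynomial time. The first $t$ of them are produced in time $t^2\cdot\size{I}^{O(1)}$, and the algorithm halts in time $(N+1)^2\cdot\size{I}^{O(1)}$, where $N$ is the number of signatures.
\item Otherwise, they cannot be enumerated in total-polynomial time unless $\FPT=\Wone$. If $\Gamma$ is Boolean or conservative, this holds even for instances without hidden variables.
\end{enumerate}}

\newcommand{\statemin}{%
Let $\Gamma$ be a finite constraint language over a finite domain.
\begin{enumerate}
\item If $\Gamma$ has a near-unanimity polymorphism, then the minimal signatures of a $\Gamma$-instance can be enumerated in incremental-polynomial time. If it has a ternary one, they can be enumerated with polynomial delay and polynomial space.
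\item Otherwise, they cannot be enumerated in total-polynomial time unless $\Pclass=\NP$, even for instances without hidden variables.
\end{enumerate}}

\title{On the enumeration of signatures under constraints:\\ two dichotomies over finite domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The signature of an assignment with respect to a CNF is the binary sequence recording which clauses it satisfies.
We study the enumeration of signatures when assignments must also obey a conjunction of constraints from a fixed finite language $\Gamma$ over a finite domain.
Clauses may have any length.
Some variables may be hidden, in which case a clause counts as satisfied when the constraints and the visible values entail it.
We classify every language $\Gamma$.
If $\Gamma$ has a Mal'tsev polymorphism, all signatures can be listed in incremental-polynomial time, with a quadratic dependence on their number.
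Otherwise there is no total-polynomial algorithm unless $\FPT=\Wone$; this lower bound uses hidden variables in general, but not for Boolean or conservative languages.
Minimal signatures can be listed in incremental-polynomial time if $\Gamma$ has a near-unanimity polymorphism, and otherwise not in total-polynomial time unless $\Pclass=\NP$.
The first algorithm covers CNF's of unbounded dimension, a case left open by Bérczi et al., as well as formulas whose clauses are disjunctions of XOR-clauses.

\vskip5pt\noindent{\bf Keywords:} algorithmic enumeration, signatures, constraint satisfaction, dichotomy, Mal'tsev polymorphism, near-unanimity polymorphism.
\end{abstract}

\section{Introduction}

A propositional formula sorts assignments according to the clauses they satisfy.
For a CNF $\varphi=C_1\land\dots\land C_m$ and an assignment $\va$, the sequence $(C_1(\va),\dots,C_m(\va))$ is called a \emph{signature} of $\varphi$.
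The list of signatures tells whether $\varphi$ is satisfiable, and more generally which combinations of satisfied and falsified clauses can occur.
The problem of computing this list was raised in connection with database queries having optional parts; see~\cite{berczi}.

Since the list may be exponentially long, efficiency is measured against the size of both the input and the output~\cite{johnson,strozecki}.
An algorithm runs in \emph{total-polynomial time} if its running time is polynomial in these two sizes.
It runs in \emph{incremental-polynomial time} if, in addition, its first $t$ outputs take time polynomial in $t$ and the input size.
It has \emph{polynomial delay} if it never works for more than polynomial time without producing an output or halting.

Bérczi et al.~\cite{berczi} showed that the signatures of a CNF whose clauses have at most $d$ literals can be listed in incremental-polynomial time for each fixed $d$.
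The exponent of the number of signatures in their bound is $\binom d2$, and the case of unbounded \emph{dimension} $d$ was left open; see also~\cite[Section~5]{creignou}.
They further proved that bitwise minimal signatures can be listed with polynomial delay, whereas maximal ones are intractable.
Creignou, Defrain, Olive and Vilmin~\cite{creignou} then turned to XOR-CNF's.
They obtained polynomial delay for all signatures, and incremental-polynomial time for the minimal and the maximal ones.
More recently, Defrain, Jazeron and Makino~\cite{defrain} proved that maximal signatures remain intractable for Horn formulas.

CNF's and XOR-CNF's have so far been treated separately, because rewriting one as the other changes the signatures.
They do have a common generalization.
Let us give a name $y$ to the left-hand side of each XOR-clause, and impose the linear equation defining $y$ as a constraint that may not be violated.
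The XOR-CNF then becomes a set of unit clauses, evaluated on the solutions of a linear system.
This suggests a classification problem in the spirit of Schaefer's theorem~\cite{schaefer}: \emph{under which constraints can the signatures of a CNF be enumerated efficiently?}

We answer this question over every finite domain $D$, in the following setting.
Let $\Gamma$ be a fixed finite set of relations on $D$.
A \emph{$\Gamma$-instance} consists of a conjunction $\psi$ of constraints from $\Gamma$, a set $X$ of \emph{visible} variables, and a CNF $\varphi$ whose literals have the form $v\neq c$ with $c\in D$.
For $D=\{0,1\}$ these are the usual literals.
Each assignment of $X$ that extends to a model of $\psi$ has a signature, whose $i^\text{th}$ bit is $1$ if all these extensions satisfy $C_i$.
Variables outside $X$ are \emph{hidden}.
When there are none, we are simply evaluating the clauses of $\varphi$ on the models of $\psi$.

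Our main result is the following dichotomy.
The algebraic terms are recalled in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:all}
\stateall
\end{theorem}

Over the Boolean domain, the languages with a Mal'tsev polymorphism are exactly the affine ones.
Thus, assuming $\FPT\neq\Wone$, linear equations are the only Boolean constraints under which signatures stay tractable.
Linear constraints also give the following statement, in which no constraint appears.

\begin{corollary}\label{cor:linear}
Fix $q\geq 2$.
Given clauses of any length, each a disjunction of linear disequations modulo $q$, their signatures can be enumerated within the time bounds of Theorem~\ref{thm:all}.
In particular this holds for CNF's of unbounded dimension, and for formulas whose clauses are disjunctions of XOR-clauses.
\end{corollary}

This settles the question on unbounded dimension, and replaces the exponent $\binom d2$ by $2$.
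Flashlight search, used in~\cite{berczi,creignou} for tractable classes, does not apply here, since recognizing a signature is $\NP$-hard.
Our algorithm adds the clauses one at a time.
It uses the complete list of signatures of the first $j$ clauses to weigh the set of assignments behind each of them.
For plain CNF's the weight of a set can be its cardinality.
This is not possible in general, as counting models is $\#\Pclass$-complete for some Mal'tsev languages~\cite{bulatov,dyer}.
We therefore replace cardinality with a non-uniform measure, obtained from a Jordan--Hölder argument, which can be evaluated with satisfiability tests alone.

For minimal signatures we obtain a second dichotomy, with a different boundary.

\begin{theorem}\label{thm:min}
\statemin
\end{theorem}

Maximal signatures are intractable for every $\Gamma$ by the argument of~\cite{berczi}, so all three problems are classified.
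The two boundaries are incomparable, as the following Boolean examples show.

\begin{center}
\begin{tabular}{l|cc}
constraints & all signatures & minimal signatures\\\hline
2-XOR-clauses & tractable & tractable\\
3-XOR-clauses & tractable & hard\\
2-clauses & hard & tractable\\
Horn 3-clauses & hard & hard
\end{tabular}
\end{center}

Several of our ingredients have precedents.
Deciding satisfiability by inclusion--exclusion goes back to Iwama~\cite{iwama}, and Filmus et al.~\cite{filmus} use counting to verify partitions into affine subspaces.
Goaoc et al.~\cite{goaoc} study inclusion--exclusion formulas indexed by the regions of a Venn diagram; there the diagram is given, whereas we have to compute it.
Eriksson et al.~\cite{eriksson} treat disjunctions of affine formulas, with the number of disjuncts as a parameter.
Jordan--Hölder theorems for general algebras are classical~\cite{goldie}.
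Theorem~\ref{thm:min} relies on a theorem of Barto~\cite{barto}, and its positive part extends the reduction to maximal independent sets given in~\cite{berczi}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} gives the definitions and two basic lemmas.
The measure on Mal'tsev relations is constructed in Section~\ref{sec:measure}.
Theorem~\ref{thm:all} and Corollary~\ref{cor:linear} are proved in Section~\ref{sec:all}, and Theorem~\ref{thm:min} in Section~\ref{sec:min}.
Open questions are collected in Section~\ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

We write $[m]$ for $\{1,\dots,m\}$.
For $\sigma\in\{0,1\}^m$, the sets $\zero(\sigma)$ and $\one(\sigma)$ contain the positions of its zeros and of its ones.
Sequences are compared bitwise.
Throughout, $D$ is a fixed finite set with at least two elements.

\paragraph{Constraint languages.}
A \emph{constraint language} $\Gamma$ is a finite set of relations on $D$.
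It is fixed, so constants in running times may depend on it.
It is \emph{Boolean} if $D=\{0,1\}$, and \emph{conservative} if it contains all unary relations.
A \emph{$\Gamma$-formula} on a variable set $V$ is a possibly empty conjunction of constraints $R(v_1,\dots,v_r)$ with $R\in\Gamma$ and $v_1,\dots,v_r\in V$ not necessarily distinct.
Its \emph{models} are the assignments $V\to D$ satisfying all constraints.
An \emph{extended} $\Gamma$-formula may also contain equalities $v=v'$ and constants $v=c$, for $c\in D$.
A relation is \emph{definable} if it is a projection of the set of models of an extended $\Gamma$-formula.

\paragraph{Polymorphisms.}
An operation $f\colon D^k\to D$ is a \emph{polymorphism} of $\Gamma$ if each relation of $\Gamma$ is closed under applying $f$ coordinatewise.
The set of models of a $\Gamma$-formula is then closed under $f$, and so are its projections.
A ternary operation $M$ is \emph{Mal'tsev} if $M(x,y,y)=M(y,y,x)=x$ for all $x,y$.
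An operation of arity $k\geq3$ is a \emph{near-unanimity} operation if it returns $x$ whenever at least $k-1$ of its arguments equal $x$.
If $\Gamma$ has a polymorphism of one of these two kinds, then satisfiability of extended $\Gamma$-formulas is decidable in polynomial time; see~\cite{bulatovdalmau} for the first kind and~\cite{jeavons} for the second.

We will use the following standard fact.
View a ternary operation $f$ as the tuple of its $|D|^3$ values.
Each relation $R\in\Gamma$ and each choice of three tuples of $R$ impose one $R$-constraint on these values.
Hence \emph{the ternary polymorphisms of $\Gamma$ are the models of a fixed $\Gamma$-formula}.
An identity such as $f(x,y,x)=x$ or $f(x,x,y)=g(x,x,y)$, always meant for all $x,y\in D$, is a conjunction of constants or of equalities on such tuples.

\paragraph{Signatures.}
A \emph{clause} is a disjunction of literals $v\neq c$ with $v\in V$ and $c\in D$.
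For a tuple of variables $u$ and a tuple of values $u^*$ of the same length, $u\neq u^*$ denotes the clause $\bigvee_i (u_i\neq u_i^*)$.
A \emph{$\Gamma$-instance} is a triple $I=(\psi,X,\varphi)$, where $\psi$ is a $\Gamma$-formula on $V$, $X\subseteq V$, and $\varphi=C_1\land\dots\land C_m$ is a conjunction of clauses on $V$.
Its size is denoted by $\size I$, and we write $X=\{x_1,\dots,x_n\}$.
In an \emph{extended} instance, $\psi$ is an extended $\Gamma$-formula.

An assignment $\va\in D^X$ is \emph{feasible} if it extends to a model of $\psi$, and $P$ is the set of feasible assignments.
The \emph{signature} of $\va\in P$ is the sequence $\sigma(\va)\in\{0,1\}^m$ whose $i^\text{th}$ bit is $1$ if and only if every model of $\psi$ extending $\va$ satisfies $C_i$.
The signatures of $I$ are the sequences $\sigma(\va)$ with $\va\in P$.
We consider two problems.

\enumproblem{Signatures enumeration under $\Gamma$}{A $\Gamma$-instance $I$.}{All signatures of $I$.}

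\enumproblem{Minimal signatures enumeration under $\Gamma$}{A $\Gamma$-instance $I$.}{The bitwise minimal signatures of $I$.}

For $i\in[m]$ and $T\subseteq[m]$, put
\[
Z_i\coloneqq\{\va\in P: i\in\zero(\sigma(\va))\},
\qquad
Z_T\coloneqq\{\va\in P: T\subseteq\zero(\sigma(\va))\}.
\]
For a partial assignment $\vb$ of $X$, let $P_\vb$ be the set of feasible assignments extending $\vb$.
The next lemma shows that zeros of a signature can be prescribed efficiently.

\begin{lemma}\label{lem:test}
Suppose that $\Gamma$ has a Mal'tsev or a near-unanimity polymorphism.
Given $I$, $\vb$ and $T$, one can decide in polynomial time whether $P_\vb\cap Z_T$ is empty.
\end{lemma}

\begin{proof}
Take $\psi$ together with the constants given by $\vb$.
For each $i\in T$, add a copy of $\psi$ with the same visible variables and fresh hidden ones.
In this copy, impose $v=c$ for each literal $v\neq c$ of $C_i$.
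The projection on $X$ of the models of this extended formula is $P_\vb\cap Z_T$.
\end{proof}

In hardness proofs, constants and equalities come for free.

\begin{lemma}\label{lem:constants}
From an extended $\Gamma$-instance $I$ one can build in polynomial time a $\Gamma$-instance $I'$ with one more clause, whose signatures are the sequences $(0,\sigma)$ for $\sigma$ a signature of $I$, and possibly the all-one sequence.
If $I$ has no hidden variables, then neither has $I'$.
\end{lemma}

\begin{proof}
Add a visible variable $z_c$ for each $c\in D$, and replace each constant $v=c$ by the equality $v=z_c$.
Add the clause $C_0\coloneqq\bigvee_{c\in D}(z_c\neq c)$, and replace each $C_i$ by $C_i\lor C_0$.
The feasible assignments with $z_c=c$ for all $c$ correspond to the feasible assignments $\va$ of $I$, and have signature $(0,\sigma(\va))$.
Any other feasible assignment has the all-one signature.

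It remains to remove equalities.
Merge the variables that they identify, and call a merged variable visible if one of its members was.
This preserves the models and the values of the clauses.
It also preserves whether two models agree on the visible variables.
Hence the signatures do not change.
\end{proof}

Let us finally dispose of maximal signatures, following~\cite{berczi}.
Call two elements of $D$ by the names $0$ and $1$.
Given a Boolean CNF, write its literals as $v\neq0$ and $v\neq1$, and add the unit clauses $v\neq c$ for all variables $v$ and all $c\notin\{0,1\}$.
Let $\psi$ be empty and all variables be visible.
The CNF is satisfiable if and only if the all-one sequence is the unique maximal signature.
So for no $\Gamma$ can maximal signatures be listed in total-polynomial time, unless $\Pclass=\NP$.

\section{Mal'tsev relations and their measures}\label{sec:measure}

In this section $\Gamma$ has a Mal'tsev polymorphism $M$.
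Our aim is to give each feasible assignment a positive weight so that the total weight of every set $P_\vb\cap Z_T$ is easy to compute.

A \emph{Mal'tsev algebra} is a finite nonempty set $B$ equipped with a Mal'tsev operation, which we also denote by $M$.
Any nonempty subset of $D$ or of $D^X$ closed under $M$ is one.
A \emph{congruence} of $B$ is an equivalence relation $\alpha$ closed under $M$.
We write $B/\alpha$ for the quotient algebra and $b/\alpha$ for the class of $b$.
As $M(b,b,b)=b$, each class is closed under $M$.
Thus $b/\alpha$ is both an element of $B/\alpha$ and a Mal'tsev algebra in its own right.

We recall that any two congruences $\alpha,\beta$ of $B$ commute.
Indeed, if $x\mathrel\alpha y\mathrel\beta z$ then $x\mathrel\beta M(x,y,z)\mathrel\alpha z$.
Consequently the composition $\alpha\circ\beta$ is a congruence containing both.

\begin{lemma}\label{lem:jh}
To every Mal'tsev algebra $B$ and every $b\in B$ one can associate a positive integer $\omega(B,b)$, invariant under isomorphisms, such that
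\begin{equation}\label{eq:sum}
\sum_{b\in B}\frac1{\omega(B,b)}=1
\end{equation}
and, for every congruence $\alpha$ of $B$ and every $b\in B$,
\begin{equation}\label{eq:mult}
\omega(B,b)=\omega(B/\alpha,\,b/\alpha)\cdot\omega(b/\alpha,\,b).
\end{equation}
\end{lemma}

\begin{proof}
We proceed by induction on $|B|$.
Call a congruence \emph{proper} if it is neither the equality relation nor $B^2$.
If $B$ has no proper congruence, put $\omega(B,b)\coloneqq|B|$.
One-element algebras thus receive the value $1$, so in any algebra \eqref{eq:mult} needs checking only for proper congruences.

Suppose that $B$ has a proper congruence $\alpha$.
Then $B/\alpha$ and $b/\alpha$ are smaller than $B$, and the right-hand side of~\eqref{eq:mult} is already defined.
Call it $\omega_\alpha(b)$.
We claim that $\omega_\alpha(b)=\omega_\beta(b)$ for all proper congruences $\alpha,\beta$.

Assume first that $\alpha\subseteq\beta$.
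Let $K$ be the quotient of the algebra $b/\beta$ by the restriction of $\alpha$.
It is also the class of $b/\alpha$ for the congruence that $\beta$ induces on $B/\alpha$.
Applying~\eqref{eq:mult} in $B/\alpha$ and in $b/\beta$ gives
\begin{align*}
\omega(B/\alpha,\,b/\alpha)&=\omega(B/\beta,\,b/\beta)\cdot\omega(K,\,b/\alpha),\\
\omega(b/\beta,\,b)&=\omega(K,\,b/\alpha)\cdot\omega(b/\alpha,\,b),
\end{align*}
whence $\omega_\alpha(b)=\omega_\beta(b)$.

Now let $\alpha,\beta$ be any proper congruences.
If $\alpha\cap\beta$ or $\alpha\circ\beta$ is proper, we compare both $\alpha$ and $\beta$ with it, and the claim follows.
Otherwise $\alpha\cap\beta$ is the equality relation and $\alpha\circ\beta=B^2$.
Then each $\alpha$-class meets each $\beta$-class in exactly one element.
So the quotient map $B\to B/\beta$ restricts to an isomorphism from $b/\alpha$ onto $B/\beta$, which sends $b$ to $b/\beta$.
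Hence
\[
\omega_\alpha(b)=\omega(B/\alpha,\,b/\alpha)\cdot\omega(B/\beta,\,b/\beta),
\]
and by symmetry this also equals $\omega_\beta(b)$.

We define $\omega(B,b)$ as this common value.
It is invariant under isomorphisms since it does not depend on a choice of $\alpha$.
Equation~\eqref{eq:sum} follows by induction, summing first within each $\alpha$-class and then over the classes.
\end{proof}

As an example, take $D=\{0,1,2\}$ and write $\bar x=\min(x,1)$.
Let $\Gamma$ consist of the relation ``$\bar x+\bar y+\bar z$ is even''.
Let $M(x,y,z)$ be $z$ if $x=y$, be $x$ if $y=z$, and be $\bar x+\bar y+\bar z \bmod 2$ otherwise.
This is a Mal'tsev polymorphism.
The relation is not balanced in the sense of~\cite{dyer}, so counting models of $\Gamma$-formulas is $\#\Pclass$-complete.
The congruence with classes $\{0\}$ and $\{1,2\}$ shows that $1/\omega(D,\cdot)$ is the non-uniform distribution $(1/2,1/4,1/4)$.

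On subsets of $D^X$, the function $\omega$ can be evaluated one coordinate at a time.

\begin{lemma}\label{lem:chain}
Let $Q\subseteq D^X$ be closed under $M$ and let $\va\in Q$.
For $j\in[n]$, let $B_j\subseteq D$ be the set of values taken at $x_j$ by the elements of $Q$ that agree with $\va$ on $x_1,\dots,x_{j-1}$.
Then
\[
\omega(Q,\va)=\prod_{j=1}^n\omega(B_j,\va(x_j)).
\]
\end{lemma}

\begin{proof}
Let $Q_j$ be the set of elements of $Q$ agreeing with $\va$ on $x_1,\dots,x_j$.
Evaluation at $x_j$ is a homomorphism from $Q_{j-1}$ onto $B_j$, and the class of $\va$ for its kernel is $Q_j$.
By~\eqref{eq:mult}, $\omega(Q_{j-1},\va)=\omega(B_j,\va(x_j))\cdot\omega(Q_j,\va)$.
We conclude since $Q_0=Q$ and $Q_n=\{\va\}$.
\end{proof}

Fix a $\Gamma$-instance with $P\neq\emptyset$, so that $P$ is a Mal'tsev algebra.

\begin{lemma}\label{lem:class}
Every nonempty set $P_\vb\cap Z_T$ is a class of a congruence of $P$.
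\end{lemma}

\begin{proof}
A nonempty intersection of congruence classes is a class of the intersection of the congruences.
The set $P_\vb$ is a class of the congruence ``agreeing on the domain of $\vb$''.
So it suffices to treat a nonempty set $Z_i$.

Let $S$ be the set of variables of $C_i$.
As $Z_i\neq\emptyset$, there is exactly one assignment $\vc$ of $S$ that falsifies $C_i$.
Consider the relation
\[
E\coloneqq\{(\vs|_X,\vs|_S): \vs\text{ is a model of }\psi\},
\]
which is closed under $M$, and let $E(\va)\coloneqq\{\ve:(\va,\ve)\in E\}$.
For $\va,\va'\in P$, write $\va\mathrel\theta\va'$ if $E(\va)\cap E(\va')\neq\emptyset$.
The relation $\theta$ is closed under $M$.

If $(\va,\ve)$, $(\va',\ve)$ and $(\va',\ve')$ belong to $E$, then applying $M$ to these three pairs gives $(\va,\ve')\in E$.
Hence $\va\mathrel\theta\va'$ if and only if $E(\va)=E(\va')$, and $\theta$ is a congruence.
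The set $Z_i=\{\va\in P:\vc\in E(\va)\}$ is one of its classes.
\end{proof}

Let $L$ be the least common multiple of the numbers $\omega(B,b)$, over all $B\subseteq D$ closed under $M$ and all $b\in B$.
This is a constant.
For $Y\subseteq P$ we define
\[
\mu(Y)\coloneqq\sum_{\va\in Y}\frac{L^n}{\omega(P,\va)}.
\]
By Lemma~\ref{lem:chain} each term is a positive integer, and by~\eqref{eq:sum} we have $\mu(P)=L^n$.
So $\mu$ takes integer values with $O(n)$ bits, and $\mu(Y)>0$ if and only if $Y\neq\emptyset$.

\begin{proposition}\label{prop:measure}
Given $I$, $\vb$ and $T$, one can compute $\mu(P_\vb\cap Z_T)$ in polynomial time.
\end{proposition}

\begin{proof}
Let $Q\coloneqq P_\vb\cap Z_T$.
With Lemma~\ref{lem:test} we either learn that $Q$ is empty, or find some $\va\in Q$ by fixing the variables one by one.
In the latter case, $Q$ is a class of a congruence $\theta$ of $P$ by Lemma~\ref{lem:class}.
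Using~\eqref{eq:mult}, then~\eqref{eq:sum} in $Q$, then~\eqref{eq:mult} again, we get
\[
\mu(Q)=\sum_{\va'\in Q}\frac{L^n}{\omega(P/\theta,Q)\cdot\omega(Q,\va')}
=\frac{L^n}{\omega(P/\theta,Q)}
=L^n\cdot\frac{\omega(Q,\va)}{\omega(P,\va)}.
\]
Both $\omega(Q,\va)$ and $\omega(P,\va)$ are given by Lemma~\ref{lem:chain}.
Each set $B_j$ in that lemma is found with $|D|$ calls to Lemma~\ref{lem:test}, and the values $\omega(B_j,\cdot)$ are read from a table of constant size.
\end{proof}

\section{All signatures}\label{sec:all}

We begin with the algorithm, and so keep assuming that $\Gamma$ has a Mal'tsev polymorphism.
By the \emph{signatures of $P_\vb$} we mean the sequences $\sigma(\va)$ with $\va\in P_\vb$.

\begin{lemma}\label{lem:list}
Given $I$, $\vb$ and an integer $t\geq1$, one can in time $t^2\cdot\size I^{O(1)}$ decide whether $P_\vb$ has at most $t$ signatures, and list them if so.
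\end{lemma}

\begin{proof}
By Lemma~\ref{lem:test} we may assume that $P_\vb\neq\emptyset$.
For $0\leq j\leq m$ let
\[
\T_j\coloneqq\{\zero(\sigma(\va))\cap[j]:\va\in P_\vb\}.
\]
Then $\T_0=\{\emptyset\}$, the family $\T_m$ describes the signatures of $P_\vb$, and $|\T_j|\leq|\T_{j+1}|\leq2|\T_j|$.
We compute these families in order.
As soon as one has more than $t$ members, we stop and answer negatively.

Suppose that $\T_j$ is known, with $j<m$ and $|\T_j|\leq t$.
For $T\in\T_j$ let
\[
Q_T\coloneqq\{\va\in P_\vb:\zero(\sigma(\va))\cap[j]=T\}.
\]
These sets partition $P_\vb$, and $P_\vb\cap Z_T$ is the union of the sets $Q_{T'}$ with $T'\in\T_j$ and $T'\supseteq T$.
Hence, for every $Y\subseteq P$,
\begin{equation}\label{eq:triangular}
\mu(Q_T\cap Y)=\mu(P_\vb\cap Z_T\cap Y)-\sum_{T'\in\T_j,\ T'\supsetneq T}\mu(Q_{T'}\cap Y).
\end{equation}
We use this for $Y=P$ and for $Y=Z_{j+1}$.
In both cases Proposition~\ref{prop:measure} provides the first term on the right.
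Going through $\T_j$ by decreasing cardinality, we obtain all values $\mu(Q_T)$ and $\mu(Q_T\cap Z_{j+1})$.
This takes $O(t)$ calls to Proposition~\ref{prop:measure}, and $O(t^2)$ inclusion tests and subtractions of $O(n)$-bit integers.

Every member of $\T_{j+1}$ is $T$ or $T\cup\{j+1\}$ for some $T\in\T_j$.
Since nonempty sets have positive measure,
\begin{align*}
T\cup\{j+1\}\in\T_{j+1}&\iff\mu(Q_T\cap Z_{j+1})>0,\\
T\in\T_{j+1}&\iff\mu(Q_T\cap Z_{j+1})<\mu(Q_T).
\end{align*}
This determines $\T_{j+1}$.
\end{proof}

This procedure yields no signature when there are too many.
To make it incremental, we apply it to a part of $P$ that has about the right number of signatures.

\begin{lemma}\label{lem:many}
If $I$ has more than $t\geq1$ signatures, then more than $t$ of them can be found in time $t^2\cdot\size I^{O(1)}$.
\end{lemma}

\begin{proof}
We maintain a partial assignment $\vb$ such that $P_\vb$ has more than $t$ signatures, starting with the empty one.
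As $t\geq1$, some visible variable $x$ is not assigned by $\vb$.
Apply Lemma~\ref{lem:list} to each of the $|D|$ extensions of $\vb$ to $x$.
If one of them has more than $t$ signatures, it replaces $\vb$ and we repeat.
Otherwise the union of the $|D|$ lists is the set of signatures of $P_\vb$, and we return it.
There are at most $n$ rounds.
\end{proof}

We now turn to languages without a Mal'tsev polymorphism.
It is classical that they define a relation that is not rectangular, a fact also behind their hardness for counting~\cite{bulatovdalmaucount,dyer}.
We trim this relation until it expresses a disjunction.

\begin{lemma}\label{lem:or}
If $\Gamma$ has no Mal'tsev polymorphism, then there are an integer $r$ and nonempty sets $U_0\subsetneq U\subseteq D^r$ and $Y_0\subsetneq Y\subseteq D^r$ such that the relation
\[
E\coloneqq\{(u,y)\in U\times Y: u\in U_0\text{ or }y\in Y_0\}
\]
is definable.
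If $\Gamma$ is Boolean or conservative, one can take $|U|=|Y|=2$.
\end{lemma}

\begin{proof}
Let $r\coloneqq|D|^2$ and view binary operations as elements of $D^r$.
Let $\pi_1,\pi_2$ be the two binary projections.
Let $R$ be the set of pairs of binary operations $(f(x,y,y),\,f(x,x,y))$, where $f$ ranges over the ternary polymorphisms of $\Gamma$.
This relation is definable.
The three ternary projections show that it contains $(\pi_1,\pi_1)$, $(\pi_2,\pi_1)$ and $(\pi_2,\pi_2)$.
It does not contain $(\pi_1,\pi_2)$, as no polymorphism is Mal'tsev.

Put $Y\coloneqq\{y:(\pi_2,y)\in R\}$, and $R(u)\coloneqq\{y\in Y:(u,y)\in R\}$ for $u\in D^r$.
The set $R(\pi_1)$ is a nonempty proper subset of $Y$.
Let $Y_0$ be inclusion-wise maximal among the nonempty proper subsets of $Y$ of the form $R(u)$, and put
\[
U\coloneqq\{u:R(u)\supseteq Y_0\},\qquad U_0\coloneqq\{u:R(u)=Y\}.
\]
Then $\pi_2\in U_0\subsetneq U$.
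By maximality, $R(u)=Y_0$ for all $u\in U\setminus U_0$, and so $E=R\cap(U\times Y)$.
The set $Y$ is defined by one copy of $R$ with constants, and $U$ by $|Y_0|$ such copies.
Hence $E$ is definable.

Suppose that $\Gamma$ is Boolean or conservative, so that all nonempty subsets of $D$ are definable.
Choose $u^\circ\in U_0$ and $u^*\in U\setminus U_0$ at minimum Hamming distance.
A third element of $U$ in $\prod_i\{u^\circ_i,u^*_i\}$ would form a closer pair with one of them.
So restricting the $i^\text{th}$ coordinate to $\{u^\circ_i,u^*_i\}$, for each $i$, shrinks $U$ to $\{u^\circ,u^*\}$ and $U_0$ to $\{u^\circ\}$.
We do the same for $Y$.
\end{proof}

We can now prove the first dichotomy.

\begin{thmallagain}
\stateall
\end{thmallagain}

\begin{proof}
For the first item, we work in rounds with $t=1,2,4,\dots$
Each round applies Lemma~\ref{lem:list} to the empty partial assignment.
If $N\leq t$, we obtain all signatures and this round is the last.
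Otherwise Lemma~\ref{lem:many} provides more than $t$ signatures.
In both cases we output those not seen before, which we detect by storing the outputs in a trie.
The $i^\text{th}$ output occurs in a round with $t<2i$, and the last round has $t\leq2N+1$.
The costs of the rounds are bounded by a geometric series, and the stated bounds follow.

For the second item, we reduce from \textsc{Multicolored Clique}, which is $\Wone$-hard~\cite{fellows}.
We are given a graph whose vertices are partitioned into independent sets $V_1,\dots,V_k$, and we ask for a clique with one vertex in each.
The parameter is $k$.
Let $F_{ij}$ be the set of edges between $V_i$ and $V_j$.
Take $E$ from Lemma~\ref{lem:or}, and fix $u^*\in U\setminus U_0$ and $y^*\in Y\setminus Y_0$.

For each vertex $v$, create an $r$-tuple $u_v$ of visible variables and an $r$-tuple $y'_v$ of hidden ones.
For each edge $e$, create a visible $r$-tuple $y_e$ and a hidden $r$-tuple $u'_e$.
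The formula $\psi$ consists of
\begin{itemize}
\item $E(u_v,y'_v)$ for each vertex $v$, and $E(u'_e,y_e)$ for each edge $e$;
\item $E(u_v,y_e)$ whenever $v\in V_i$ and $e$ has an endpoint in $V_i\setminus\{v\}$.
\end{itemize}
Each occurrence of $E$ stands for its definition, written with fresh hidden variables.
The clauses are
\[
C_i\coloneqq\bigvee_{v\in V_i}(y'_v\neq y^*)\quad(i\in[k]),
\qquad
C_{ij}\coloneqq\bigvee_{e\in F_{ij}}(u'_e\neq u^*)\quad(1\leq i<j\leq k).
\]

A feasible assignment gives each $u_v$ a value in $U$ and each $y_e$ a value in $Y$.
Say that it \emph{selects} $v$ if $u_v\notin U_0$, and selects $e$ if $y_e\notin Y_0$.
The tuple $y'_v$ appears in a single occurrence of $E$.
So, independently of the other hidden tuples, it can take the value $y^*$ if and only if $v$ is not selected.
Hence the bit of $C_i$ is $1$ if and only if some vertex of $V_i$ is selected.
Likewise, the bit of $C_{ij}$ is $1$ if and only if some edge of $F_{ij}$ is selected.

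We claim that the all-one sequence is a signature if and only if the desired clique exists.
Suppose that it is a signature, and pick a selected vertex $v_i\in V_i$ for each $i$.
The second family of constraints forces a selected edge of $F_{ij}$ to have endpoints $v_i$ and $v_j$.
So $v_1,\dots,v_k$ form a clique.
Conversely, given a clique, assign $u^*$ to the tuples $u_v$ of its vertices and $y^*$ to the tuples $y_e$ of its edges.
Give all other tuples, primed or not, values in $U_0$ or $Y_0$.
All occurrences of $E$ are satisfied, and the signature is all-one.

If $\Gamma$ is Boolean or conservative, we may take $U=\{u^\circ,u^*\}$ and $Y=\{y^\circ,y^*\}$.
We then keep $\psi$, make all variables visible, and use the clauses $\bigvee_{v\in V_i}(u_v\neq u^\circ)$ and $\bigvee_{e\in F_{ij}}(y_e\neq y^\circ)$ instead.
Their bits have the same meaning as before, so the claim still holds.

Finally, Lemma~\ref{lem:constants} turns our extended instance into a $\Gamma$-instance of polynomial size with $1+k+\binom k2$ clauses.
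It has $(0,1,\dots,1)$ as a signature if and only if the clique exists, and it has $2^{O(k^2)}$ signatures.
A total-polynomial algorithm would thus solve \textsc{Multicolored Clique} in time $2^{O(k^2)}$ times a polynomial, giving $\FPT=\Wone$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Take $D=\mathbb Z/q\mathbb Z$ and let $\Gamma$ consist of the relation $x+y=z$.
It has the Mal'tsev polymorphism $x-y+z$.
Compute each linear form of the input by a sequence of additions, with one new variable and one constraint per addition.
The zero form is a variable $o$ with the constraint $o+o=o$.
Each disequation now becomes a literal.
The new variables are determined by the original ones, so with all variables visible the signatures are unchanged.
For $q=2$, Boolean literals and XOR-clauses are linear disequations.
\end{proof}

\section{Minimal signatures}\label{sec:min}

A set $T\subseteq[m]$ satisfies $Z_T\neq\emptyset$ if and only if $T\subseteq\zero(\sigma)$ for some signature $\sigma$.
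Hence $\sigma\mapsto\zero(\sigma)$ is a bijection between the minimal signatures and the inclusion-wise maximal sets $T$ with $Z_T\neq\emptyset$.
The positive part of Theorem~\ref{thm:min} comes from the Helly property of near-unanimity operations~\cite{baker,jeavons}, which we verify in our setting.

\begin{lemma}\label{lem:helly}
Suppose that $\Gamma$ has a near-unanimity polymorphism $g$ of arity $k$.
If $Z_{T'}\neq\emptyset$ for all $T'\subseteq T$ with $|T'|<k$, then $Z_T\neq\emptyset$.
\end{lemma}

\begin{proof}
We use induction on $|T|$, and may assume that $T$ has $k$ distinct elements $i_1,\dots,i_k$.
For each $j\in[k]$, choose $\va^j\in Z_{T\setminus\{i_j\}}$.
For each $i\in T$, choose a model $\vs^{j,i}$ of $\psi$ that extends $\va^j$, and that falsifies $C_i$ if $i\neq i_j$.
Put $\va\coloneqq g(\va^1,\dots,\va^k)$ and $\vs^i\coloneqq g(\vs^{1,i},\dots,\vs^{k,i})$.
Then $\vs^i$ is a model extending $\va$.
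If $v\neq c$ is a literal of $C_i$, then at least $k-1$ of the values $\vs^{j,i}(v)$ equal $c$, and so $\vs^i(v)=c$.
Thus $\vs^i$ falsifies $C_i$ for every $i\in T$, that is, $\va\in Z_T$.
\end{proof}

For the negative part, let $J$ be the set of ternary polymorphisms $f$ of $\Gamma$ satisfying the identity $f(x,y,x)=x$.
Call $f,g\in J$ \emph{adjacent} if one of the two identities
\[
f(x,x,y)=g(x,x,y),\qquad f(x,y,y)=g(x,y,y)
\]
holds.
Let $p_1,p_2,p_3$ be the ternary projections, and note that $p_1,p_3\in J$.
Up to repeating terms, a path from $p_1$ to $p_3$ in the graph $J$ is what is known as a sequence of \emph{Jónsson polymorphisms}.
We can therefore state Barto's theorem as follows.

\begin{theorem}[Barto~\cite{barto}]\label{thm:barto}
Let $\Gamma$ be a finite constraint language over a finite domain.
If $p_1$ and $p_3$ lie in the same connected component of $J$, then $\Gamma$ has a near-unanimity polymorphism.
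\end{theorem}

A \emph{switch} is a triple $(f,h,g)$ of ternary polymorphisms such that
\[
f,g\in J,\qquad f(x,x,y)=h(x,x,y),\qquad h(x,y,y)=g(x,y,y).
\]
It is \emph{closed} if $h\in J$, and \emph{open} otherwise.
The following properties are immediate from the definitions.
\begin{enumerate}
\item[(S1)] Switches are the models of a fixed extended $\Gamma$-formula.
A switch is open if and only if it satisfies the clause $\bigvee_{x,y\in D}(h(x,y,x)\neq x)$.
\item[(S2)] If $(f,h,g)$ is a closed switch, then $f$ and $g$ lie in the same component of $J$.
\item[(S3)] The triples $(p_1,p_1,p_1)$ and $(p_3,p_3,p_3)$ are closed switches, and $(p_1,p_2,p_3)$ is a switch.
\end{enumerate}
We will assemble switches in a series-parallel network whose minimal cuts encode a satisfiability problem.
The encoding follows the pattern of the hardness proofs for prime implicants of monotone formulas; see~\cite{gurvich}.

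\begin{thmminagain}
\statemin
\end{thmminagain}

\begin{proof}
Suppose that $\Gamma$ has a near-unanimity polymorphism of arity $k$.
If $P=\emptyset$ there is nothing to output.
Otherwise, use Lemma~\ref{lem:test} to compute the hypergraph on $[m]$ whose edges are the sets $T$ with $|T|<k$ and $Z_T=\emptyset$.
By Lemma~\ref{lem:helly}, a set $T$ contains no edge if and only if $Z_T\neq\emptyset$.
So minimal signatures correspond to the maximal independent sets of a hypergraph with edges of bounded size.
These can be listed in incremental-polynomial time~\cite{eiter}.
For $k=3$, discarding the vertices that form singleton edges leaves a graph, whose maximal independent sets can be listed with polynomial delay and polynomial space~\cite{tsukiyama}.

Suppose now that $\Gamma$ has no near-unanimity polymorphism.
By Theorem~\ref{thm:barto}, $p_1$ and $p_3$ lie in different components of $J$.
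We reduce from \textsc{Sat}.
Let $\Phi$ be a Boolean CNF on variables $\xi_1,\dots,\xi_\nu$ with clauses $K_1,\dots,K_\ell$, where $\nu,\ell\geq1$ and each clause is a nonempty set of literals.

We build a directed multigraph with vertices $s,d_1,\dots,d_\nu,t_0,\dots,t_\ell$, whose arcs are labeled by literals of $\Phi$:
\begin{itemize}
\item for each $i\in[\nu]$, an arc from $s$ to $d_i$ labeled $\xi_i$, and an arc from $d_i$ to $t_0$ labeled $\neg\xi_i$;
\item for each $j\in[\ell]$ and each $\lambda\in K_j$, an arc from $t_{j-1}$ to $t_j$ labeled $\lambda$.
\end{itemize}
Each vertex $v$ receives a tuple $f_v$ of $|D|^3$ variables, and each arc $e$ receives such a tuple $h_e$.
All variables are visible.
The extended formula $\psi$ states that $f_s=p_1$, that $f_{t_\ell}=p_3$, and that $(f_v,h_e,f_{v'})$ is a switch for each arc $e$ from $v$ to $v'$.
For each of the $2\nu$ literals $\lambda$ there is a clause $C_\lambda$, stating that some switch labeled $\lambda$ is open.
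By (S1) this is an extended $\Gamma$-instance of polynomial size.
For a signature $\sigma$ we regard $\one(\sigma)$ as a set of literals.
For a truth assignment $\tau$ of $\Phi$, let $F_\tau$ be the set of literals that $\tau$ makes false.

We first claim that, for every signature $\sigma$, the set $\one(\sigma)$ contains some $K_j$ or some $F_\tau$.
Otherwise it misses a literal of each $K_j$, and both literals of some variable $\xi_i$.
The arcs with these labels contain a path from $s$ to $t_\ell$, all of whose switches are closed.
By (S2), $p_1$ and $p_3$ would then lie in the same component of $J$, a contradiction.

We next claim that each $K_j$ and each $F_\tau$ contains $\one(\sigma)$ for some signature $\sigma$.
For $K_j$, let $S\coloneqq\{s,d_1,\dots,d_\nu,t_0,\dots,t_{j-1}\}$.
For $F_\tau$, let $S\coloneqq\{s\}\cup\{d_i:\tau(\xi_i)=1\}$.
In both cases $S$ contains $s$ but not $t_\ell$, no arc enters $S$, and the arcs leaving $S$ have their labels in the given set.
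Put $f_v\coloneqq p_1$ for $v\in S$ and $f_v\coloneqq p_3$ otherwise.
Let $h_e$ be $p_1$ on arcs inside $S$, be $p_2$ on arcs leaving $S$, and be $p_3$ on the other arcs.
By (S3) this is a model of $\psi$ in which only switches leaving $S$ can be open, proving the claim.

If $\Phi$ is unsatisfiable, then every $F_\tau$ contains some $K_j$.
By the two claims, each minimal signature $\sigma$ then satisfies $\one(\sigma)=K_j$ for some $j$, so there are at most $\ell$ of them.
If instead $\tau$ satisfies $\Phi$, then some minimal signature $\sigma$ has $\one(\sigma)\subseteq F_\tau$, and this set is none of the $K_j$.

Our instance has at least one signature.
So the $\Gamma$-instance given by Lemma~\ref{lem:constants} has the same minimal signatures, up to a leading $0$, and it has no hidden variables.
Given a total-polynomial algorithm, run it on this instance for the time that its bound allows for $\ell$ outputs.
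Then $\Phi$ is unsatisfiable if and only if the algorithm halts and each output corresponds to some $K_j$.
This would give $\Pclass=\NP$.
\end{proof}

\section{Discussions}\label{sec:discussion}

Theorems~\ref{thm:all} and~\ref{thm:min} locate the boundary of total-polynomial time for every finite language, assuming $\FPT\neq\Wone$ and $\Pclass\neq\NP$ respectively.
They leave finer questions open on the tractable side.
The algorithm of Theorem~\ref{thm:all} compares all pairs of partial signatures in~\eqref{eq:triangular}, and keeps them in memory.
We do not know whether either cost can be avoided, even for affine constraints.

\begin{question}
Can the signatures of a $\Gamma$-instance be listed with polynomial delay for every Mal'tsev language $\Gamma$?
Can they be listed in total-polynomial time and polynomial space?
\end{question}

For minimal signatures, Theorem~\ref{thm:min} marks a limit of the results of~\cite{creignou}.
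Under affine constraints, unit clauses give XOR-CNF's, whose minimal signatures are tractable, while general clauses make the problem hard.

The lower bound of Theorem~\ref{thm:all} uses hidden variables to express that a tuple lies outside $U_0$.
We removed them for Boolean and conservative languages, but for other languages they may matter.

\begin{question}
For which languages can all signatures of instances without hidden variables be listed in total-polynomial time?
\end{question}

One may also replace the clauses of $\varphi$ by negations of arbitrary $\Gamma$-formulas.
The proofs of Lemmas~\ref{lem:list} and~\ref{lem:many} only need a positive measure that is computable on the sets $P_\vb\cap Z_T$.
So, without hidden variables, they still apply whenever models of extended $\Gamma$-formulas can be counted in polynomial time.
For other Mal'tsev languages the sets $Z_i$ need not be congruence classes, and the proof of Proposition~\ref{prop:measure} breaks down.

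\begin{question}
Let $\Gamma$ have a Mal'tsev polymorphism.
Given $\Gamma$-formulas $\psi_1,\dots,\psi_m$ on common variables, can the sequences $(\psi_1(\va),\dots,\psi_m(\va))$ be listed in total-polynomial time?
\end{question}

\end{document}
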